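# A Single-Inequality Proof of the Zero-Crossing Time Bounds for the Homogeneous Super-Twisting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excursion of the sliding variable under super-twisting control cannot be arbitrarily brief for its amplitude. Gutiérrez-Oribio and Stefanou quantified this for the scalar homogeneous algorithm with a bounded positive input coefficient and a perturbation of bounded rate. They obtained one lower bound on the rise time and two on the return time. This note derives all three bounds, with the same constants, from one elementary inequality for the passage of the sliding variable between two levels. The sign of the effective input at a crossing is never needed. The same inequality interpolates between the two return bounds. For the continuous members of the family, it strictly improves on both under an explicit condition on their ratio. Two closed-form trajectories illustrate the estimates.

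**Keywords:** Sliding mode control | Super-twisting algorithm | Zero-crossing estimates | Differential inequalities

## 1 Introduction

Levant's super-twisting algorithm (STA) rejects perturbations of bounded rate with a continuous control signal [1]. Its scaling properties are described by homogeneity theory [2,3]. Its convergence time has been estimated with strict Lyapunov functions [4] and, in the unperturbed case, computed exactly [5]. These works show how soon the sliding motion is established.

Gutiérrez-Oribio and Stefanou [6] considered how long a single excursion of the sliding variable must last. Their main theorem bounds the rise time and the return time from below in terms of the amplitude. Its proof uses two preliminary results, one at the crossings and one at the peak, followed by a separate estimate for each of three bounds.

Related estimates occur elsewhere. For the classical STA with unit input coefficient, a quadratic relation between amplitude and descent time appears in the limit-cycle analysis of Papageorgiou and Edwards [7], as presented in [8, proof of Proposition 2]. For linear second-order equations, the distance between a zero and a critical point is a classical subject of oscillation theory [9].

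The purpose of this note is to simplify the proof of the main theorem of [6]. While the sliding variable moves away from a level, the change in the proportional term opposes the motion. Freezing that term at the starting level therefore bounds the distance travelled. When the starting level is left free, this one estimate contains all three bounds, and the preliminary result at the crossings becomes unnecessary. No result of [6] is assumed.

Section 2 fixes the model. Section 3 proves the theorem and a refinement of its return bound. Section 4 evaluates the bounds on two trajectories. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 Problem setting

As in [6], the plant and the controller are

$$
\dot\sigma=a(t)\bigl(u+\phi(t)\bigr),\qquad
u=-k_1\lceil\sigma\rfloor^{\alpha}+\nu,\qquad
\dot\nu=-k_2\lceil\sigma\rfloor^{\beta}. \tag{1}
$$

Here $\sigma$ is scalar, $\lceil s\rfloor^\gamma:=|s|^\gamma\operatorname{sgn}(s)$, and

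$$
k_1,k_2>0,\qquad \alpha=\frac1{1-\ell},\qquad \beta=\frac{1+\ell}{1-\ell},\qquad \ell\in[-1,0].
$$

The coefficient $a$ is measurable and the perturbation $\phi$ is locally absolutely continuous. For constants $a_m,a_M$ and $\delta\ge0$, they satisfy

$$
0<a_m\le a(t)\le a_M,\qquad |\dot\phi(t)|\le\delta \tag{2}
$$

almost everywhere. With $z:=\nu+\phi$ and the effective input $w:=u+\phi$, system (1) becomes

$$
\dot\sigma=a(t)\,w,\qquad w=z-k_1\lceil\sigma\rfloor^{\alpha},\qquad
\dot z=-k_2\lceil\sigma\rfloor^{\beta}+\dot\phi(t). \tag{3}
$$

A solution is a locally absolutely continuous pair $(\sigma,z)$ satisfying (3) almost everywhere. In particular, $w$ is continuous. For the classical STA, $\ell=-1$, the term $\lceil\sigma\rfloor^0$ is replaced by $[-1,1]$ at $\sigma=0$, following Filippov [10]. This convention plays no role in the proof, which uses (3) only where $\sigma\ne0$. No stability condition is imposed on the gains.

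## 3 Main results

**Definition 1 (Excursion).** An interval $[t_i,t_{i+1}]$, with $t_i<t_{i+1}$, is an *excursion* if $\sigma$ vanishes at both endpoints and nowhere between them. Its *amplitude* is $A:=\max_{[t_i,t_{i+1}]}|\sigma|>0$. A *peak time* is any $t_i^A\in(t_i,t_{i+1})$ with $|\sigma(t_i^A)|=A$.

The zero-crossing intervals of [6] are the excursions for which $\sigma$ changes sign at both endpoints. The next statement therefore contains the main theorem of that paper.

**Theorem 1 (Rise-time and return-time bounds).** *Assume (2), and consider an excursion of a solution of (3), with amplitude $A$ and any peak time $t_i^A$. Set $K:=k_1A^\alpha$, $M:=k_2A^\beta+\delta$, and*

$$
\tau:=\frac KM,\qquad
\tau_a:=\sqrt{\frac{2A}{a_MM}},\qquad
\tau_r:=\frac{\sqrt{K^2+2MA/a_M}-K}{M}.
$$

*Then*

$$
t_i^A-t_i\ge\tau_r,\qquad t_{i+1}-t_i^A\ge\max\{\tau,\tau_a\},
$$

*and hence $t_{i+1}-t_i\ge\tau_r+\max\{\tau,\tau_a\}$.*

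*Proof.* Shift time and, if necessary, change the sign of $(\sigma,z,\phi)$, so that the excursion is $[-R,T]$ and $0\le\sigma\le\sigma(0)=A$ on it. Since $w$ is continuous and $a>0$, a nonzero $w(0)$ would make $\sigma$ strictly monotone near its maximum. Thus $z(0)=K$, and $|\dot z|\le M$ gives $|z(t)-K|\le M|t|$ on $[-R,T]$.

Suppose that $\sigma$ passes from a level $x$ to a level $y\ne x$ within one of the intervals $[-R,0]$ and $[0,T]$, and let $L$ be the length of that interval. Start the passage at its last visit to $x$, so that $\sigma-x$ keeps the sign $\eta:=\operatorname{sgn}(y-x)$. During the passage,

$$
\eta w\le\eta\,(z-k_1x^\alpha)\le c+M|t|,\qquad c:=\eta\,(K-k_1x^\alpha).
$$

Write $v_+:=\max\{v,0\}$. Integrating $\eta\dot\sigma=a\,\eta w\le a_M(c+M|t|)_+$ over the passage, and enlarging the range of integration, yields

$$
\boxed{\;|y-x|\le a_M\int_0^L(c+Mr)_+\,dr.\;} \tag{4}
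$$

It remains to choose the levels.

- **From $0$ to $A$.** Here $L=R$ and $c=K$, so $A\le a_M(KR+MR^2/2)$. That is, $R\ge\tau_r$.
- **From $A$ to $0$.** Here $L=T$ and $c=0$, so $A\le a_MMT^2/2$. That is, $T\ge\tau_a$.
- **From any $x\in(0,A]$ to $0$.** Here $L=T$ and $c=k_1x^\alpha-K$. The integral must be positive, so $c+MT>0$. Letting $x\downarrow0$ gives $T\ge\tau$. ∎

**Remark 1 (Meaning of the three bounds).** Before time $\tau$, the estimate $z\ge K-Mt$ keeps $z$ positive, so $\sigma$ cannot complete even an arbitrarily small final descent to zero. The bounds $\tau_a$ and $\tau_r$ are the times needed to cover the distance $A$ with acceleration $a_MM$, from the initial speeds $0$ and $a_MK$, respectively.

The last choice of levels used only the positivity of the integral. Its exact value gives a refinement, which is not needed for Theorem 1.

**Corollary 1 (Interpolation between the return bounds).** *Under the hypotheses of Theorem 1,*

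$$
t_{i+1}-t_i^A\ge\tau_\star:=\max_{0\le p\le1}\bigl[(1-p^{2\alpha})\,\tau+p\,\tau_a\bigr]\ge\max\{\tau,\tau_a\}. \tag{5}
$$

*The last inequality is strict if and only if $\ell>-1$ and $\tau_a<2\alpha\tau$.*

*Proof.* For the passage from $x\in(0,A]$ to $0$, one has $c\le0<c+MT$. The integral in (4) therefore equals $(c+MT)^2/(2M)$, and

$$
T\ge\frac{K-k_1x^\alpha}{M}+\sqrt{\frac{2x}{a_MM}}.
$$

With $x=Ap^2$, the right-hand side is the function $f(p)$ in brackets in (5). Since $f$ is continuous, with $f(0)=\tau$ and $f(1)=\tau_a$, this proves (5).

If $\ell=-1$, then $f$ is affine and attains its maximum at an endpoint. If $\ell>-1$, then $f'(p)=\tau_a-2\alpha\tau p^\beta$ is strictly decreasing and positive at $p=0$. The maximum then exceeds both endpoint values exactly when $f'(1)<0$. ∎

## 4 Numerical illustration

Both examples have $a\equiv a_M=1$, $\phi\equiv0$ and $\delta=0$. The trajectories can be checked by substitution in (3), so no numerical integration is involved.

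For the classical STA, $\ell=-1$, take $k_1=3$ and $k_2=1$. The unperturbed trajectories are known to admit analytic representations [5]. One of them is

$$
\sigma(t)=(\sqrt t-t)^2,\qquad z(t)=1-t,\qquad 0\le t\le1,
$$

continued by $(\sigma,z)=(0,0)$ for $t\ge1$. Since $\dot\sigma=(1-\sqrt t)(1-2\sqrt t)$ on $[0,1]$, this excursion has peak time $1/4$ and amplitude $1/16$. Hence $K=3/4$ and $M=1$.

For the linear case, $\ell=0$, take $k_1=k_2=2$ and

$$
\sigma(t)=e^{-t}\sin t,\qquad z(t)=e^{-t}(\sin t+\cos t).
$$

The excursion $[\pi,2\pi]$ has peak time $5\pi/4$, and $K=M=2A$.

**Table 1.** Exact times and their lower bounds.

| Case | Rise time | $\tau_r$ | Return time | $\tau$ | $\tau_a$ | $\tau_\star$ |
|---|---|---|---|---|---|---|
| $\ell=-1$ | $1/4$ | $(\sqrt{11}-3)/4\approx0.079$ | $3/4$ | $3/4$ | $\sqrt2/4\approx0.354$ | $3/4$ |
| $\ell=0$ | $\pi/4\approx0.785$ | $\sqrt2-1\approx0.414$ | $3\pi/4\approx2.356$ | $1$ | $1$ | $5/4$ |

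In the first example the bound $\tau$ is attained. That excursion ends in sliding motion without a sign change, which Definition 1 allows. In the second example, Corollary 1 raises the guaranteed return time by 25%.

## 5 Discussion

The proof in [6] is already elementary. It has five parts:

1. a proposition giving the sign of $z$ at a sign-changing crossing;
2. a lemma showing that $w$ vanishes at the peak;
3. an integration of $\dot z$ from the peak to the next crossing, which combines parts 1 and 2 to give $\tau$;
4. an integrated lower bound on $\dot\sigma$ during the return, which gives $\tau_a$;
5. an integrated upper bound on $\dot\sigma$ during the rise, which gives $\tau_r$.

The present proof keeps part 2 and the Lipschitz estimate of $z$ from the peak. Both ideas come from [6] and are reproved in the first paragraph of the proof. Parts 4 and 5 are merged into (4), which reproduces their two quadratic inequalities. Parts 1 and 3 are removed, because $\tau$ also follows from (4). Thus one local observation and one integral estimate replace two preliminary results and three estimates.

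Restarting a trajectory at its last visit to a level is a standard device in comparison arguments, as in the proof of [11, Lemma 3.4]. The quadratic descent estimate has the antecedent in [7,8] mentioned in the Introduction. The contribution here is the use of a free starting level. It shows that the two return bounds, which [6] attributes to different mechanisms, are the endpoints of the single family (5).

The threshold and counting corollaries of [6] use the main theorem only through its statement, so they can be based on the present proof. The cumulative estimate of [6] and its description of accumulation points use intermediate steps of the original argument and are not rederived here.

## 6 Conclusion

For the scalar homogeneous STA under assumption (2), the rise bound and both return bounds of [6] follow from one inequality for passages between levels. The argument covers every $\ell\in[-1,0]$ and needs no analysis of the crossings. Intermediate starting levels give a strictly larger return bound when $\ell>-1$ and $\tau_a<2\alpha\tau$.
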